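# A Primal–Dual Dichotomy in Two-stage Adaptive Linear Optimization: Fixed Matrices and Arbitrary Data

Claude

*Autonomous unpublished manuscript*

A two-stage adaptive linear model with fixed continuous recourse and a polyhedral uncertainty set can be solved exactly by listing the vertices of its uncertainty set, or those of the uncertainty set of its dualized formulation. We show that there is essentially no third way if the matrix of the uncertainty set and the recourse matrix are held fixed and all other data are free. We attach to each matrix a number, its *reduced rank*. For every pair of rational matrices whose smaller reduced rank is $\delta$, one of the two enumerations gives an exact formulation whose size is a polynomial of degree $O(\delta+1)$. Conversely, the clique problem on $\delta^{\Omega(1)}$ vertices reduces to evaluating the worst-case cost with these very matrices. The reduction takes polynomial time and uses advice that depends on the matrices but not on the graph. Hence, if the clique problem on $v$ vertices needs circuits of size $\exp(v^{\Omega(1)})$, a family of matrix pairs admits circuits of quasi-polynomial size exactly when the primal or the dual enumeration has quasi-polynomial size. For classes that are closed under submatrices and have finitely many distinct rational entries, the dichotomy holds at the polynomial scale unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

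*Key words:* two-stage problems; robust optimization; duality; computational complexity

## 1. Introduction

In two-stage adaptive optimization, here-and-now decisions are fixed first and wait-and-see decisions respond to an uncertain parameter drawn from a given set (Ben-Tal et al. 2004). These models are NP-hard, even for network or covering constraints and simple uncertainty sets (Atamtürk and Zhang 2007, Feige et al. 2007, Minoux 2011). Poss et al. (2026) classify many general variants. Such results concern whole problem classes, or matrices built for the reduction. They do not say which uncertainty sets and recourse matrices are easy.

One easy case is classical. If the uncertainty set has few vertices, one copy of the wait-and-see decision per vertex gives an exact formulation. Bertsimas and de Ruiter (2016) showed that every such model has an equivalent dualized formulation, in which the uncertainty set and the recourse matrix trade places. This gives a second easy case: the *dual* uncertainty set may have few vertices. Fourier–Motzkin elimination (Zhen et al. 2018) exploits that case. It is natural to ask whether there is a third case, in which both sets have very many vertices but their geometry still makes the model easy.

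The analogous question for affine policies has been answered. They are exact for all affine right-hand sides essentially only when the primal or the dual set is a simplex; see Aubrun et al. (2021) for the statement about cones and arXiv:2612.13389 for two-stage models. That result concerns one algorithm. We answer the question for arbitrary algorithms, in the spirit of the theorems of Grohe (2007) and Marx (2010) on constraint satisfaction. Our contributions are the following.

1. We define the reduced rank of a matrix. It determines the logarithm of the largest possible number of vertices, up to a polynomial and a logarithmic factor in the dimensions.

2. We prove that *every* pair of rational matrices with large reduced ranks encodes the clique problem, with only a polynomial loss in size. We assume nothing about signs, sparsity, conditioning or general position.

3. We derive two dichotomies under the complexity assumptions stated in the abstract. They say that the primal and the dual enumeration account for all tractable families.

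4. We prove the geometric theorem behind these results. For every matrix of large reduced rank there is a right-hand side for which a face of the polyhedron projects onto an approximate cube of polynomially large dimension.

Our results concern exact solution with fixed continuous recourse. The right-hand sides, the costs and the matrix through which the uncertainty enters are all part of the input. The results therefore do not conflict with algorithms that exploit special values of these data.

Section 2 gives the model and the main statements, and Section 3 treats enumeration. Section 4 proves the geometric theorem and Section 5 the hardness theorem. Section 6 discusses two examples, and Section 7 concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$, $e$ for the vector of ones and $I$ for the identity matrix. Vector inequalities are componentwise. Implicit constants are absolute. We use the standard bounds on encoding lengths of vertices and extreme rays (Schrijver 1986, Chapter 10).

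## 2. A Dichotomy for Two-stage Adaptive Formulations

### 2.1. The Primal and the Dual Formulation

We consider the model

$$\min_{x\in\mathcal X}\; c^\top x+\sup_{\zeta\in\mathcal U}\Big[f^\top\zeta+\min_{y\ge0}\{q^\top y:\ Ax+By\ge R\zeta+r\}\Big],\qquad \mathcal U=\{\zeta\ge0: D\zeta\le d\}. \tag{1}$$

We assume that $\mathcal U$ and $\mathcal V=\{w\ge0:B^\top w\le q\}$ are nonempty. By linear programming duality, the supremum in (1) equals

$$\sup_{\zeta\in\mathcal U,\ w\in\mathcal V}\ f^\top\zeta+w^\top(R\zeta+r-Ax). \tag{2}$$

Dualizing over $\zeta$ gives the formulation of Bertsimas and de Ruiter (2016), here written with explicit costs:

$$\min_{x\in\mathcal X}\; c^\top x+\sup_{w\in\mathcal V}\Big[w^\top(r-Ax)+\min_{\lambda\ge0}\{d^\top\lambda:\ D^\top\lambda\ge R^\top w+f\}\Big]. \tag{3}$$

Passing from (1) to (3) exchanges $(D,d)$ and $(B^\top,q)$. We regard $(D,B)$ as the structure of the model and everything else as data. The problem $\mathrm{COST}(D,B)$ asks, for rational $d,q,R,r,f$ and $\tau$, whether (2) exceeds $\tau$ at $x=0$.

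### 2.2. The Dichotomy

**Definition 1 (Reduced rank).** The *reduced rank* $\delta(M)$ of a real matrix $M$ is the least rank of $M-E$, where $E$ ranges over the nonpositive matrices with at most one nonzero entry in each row.

A nonzero row of $E$ is merely a lower bound on one variable. Let $N(M)$ be the largest number of vertices of $\{z\ge0:Mz\le b\}$ over all $b$, and put

$$\delta^*=\min\{\delta(D),\delta(B^\top)\},\qquad N^*=\min\{N(D),N(B^\top)\}.$$

**THEOREM 1.** *If $M$ has $h$ rows and columns in total, then $N(M)\le(2h)^{3\delta(M)}$. For rational input of length $\ell$, one can construct in time $\ell^{O(\delta^*+1)}$ an exact reformulation of (1) that is linear apart from the constraint $x\in\mathcal X$.*

The main result is the converse.

**THEOREM 2.** *There are constants $C,v_0$ and a polynomial-time algorithm with the following property. Let $v\ge v_0$, and let $D,B$ be any rational matrices with $\delta^*\ge v^C$. There is an advice string, depending only on $(D,B,v)$ and of length polynomial in that of $(D,B)$, with which the algorithm maps every instance of the clique problem on at most $v$ vertices to an equivalent instance of $\mathrm{COST}(D,B)$.*

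Theorem 2 involves no complexity assumption. Such assumptions enter only in its corollaries.

**COROLLARY 1.** *Assume that, for some $\alpha>0$ and all large $v$, the clique problem on $v$ vertices needs circuits of size $\exp(v^\alpha)$. For any family of pairs $(D,B)$ of rational matrices, the following are equivalent.*

1. *$\mathrm{COST}(D,B)$ has circuits of size quasi-polynomial in the length of the instance.*
2. *$\delta^*$ is polylogarithmic in the length of $(D,B)$.*
3. *$N^*$ is quasi-polynomial in the length of $(D,B)$.*

**COROLLARY 2.** *Let $\mathcal D$ and $\mathcal B$ be classes of matrices that are closed under submatrices and have entries in a fixed finite set of rationals. If $\delta(D)$ is bounded on $\mathcal D$, or $\delta(B^\top)$ is bounded on $\mathcal B$, then $\mathrm{COST}$ is solvable in polynomial time on $\mathcal D\times\mathcal B$. Otherwise it has no circuits of polynomial size, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

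## 3. Solving the Primal or the Dual Formulation by Enumeration

*Proof of Theorem 1.* Write $M=E+WZ$, where $Z$ has $\delta=\delta(M)$ rows, and put $\omega=Zz$. Each of the $h$ constraints either involves $\omega$ only, or bounds one variable $z_j$ from below by an affine function of $\omega$.

At a vertex, let $F$ be the set of variables with no tight lower bound. The columns of $Z$ indexed by $F$ are independent, since otherwise we could move $z_F$ in both directions with $\omega$ fixed. So $|F|\le\delta$.

The tight constraints are determined by $F$ and by the signs of at most $h^2$ affine functions of $\omega$. These are the constraints on $\omega$ alone and the differences between two lower bounds on the same variable. They have at most $(2h^2+1)^\delta$ sign patterns. Hence $N(M)\le(h+1)^\delta(2h^2+1)^\delta\le(2h)^{3\delta}$.

The bound also holds after a lexicographic perturbation of $b$. Pivoting through the feasible bases of the perturbed polyhedron therefore lists all vertices and extreme rays in time $\ell^{O(\delta+1)}$.

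If $\delta^*=\delta(D)$, apply this to $\mathcal U$. Introduce in (1) one copy of $y$ for each vertex, and one copy, subject to the homogeneous constraints, for each extreme ray. This is exact because the bracket in (1) is convex and polyhedral in $\zeta$. Otherwise do the same with $\mathcal V$ in (3). $\square$

## 4. Cubes in Uncertainty Sets of Large Reduced Rank

### 4.1. Cubes and Minors

With slack variables, $\{z\ge0:Mz\le b\}$ becomes $\{s\ge0:Gs=b\}$ for $G=[M\ I]$.

**Definition 2 (Cubes).** A matrix $G$ *contains an $(n,\kappa)$-cube* if there are a vector $b$, a set $Z$ of columns, and a map $u$ whose $n$ components are positive multiples of coordinates of $s$, such that

$$[0,1]^n\ \subseteq\ u\big(\{s\ge0:\ Gs=b,\ s_Z=0\}\big)\ \subseteq\ [0,\kappa]^n. \tag{4}$$

Throughout this section $k$ is a sufficiently large integer. A *good cube* is a $(\lfloor k/9\rfloor,\lfloor k^{0.7}\rfloor)$-cube. A $(k,1)$-cube clearly yields a good cube.

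**THEOREM 3.** *There is a constant $C_1$ such that, for all large $k$, every real matrix $M$ with $\delta(M)\ge k^{C_1}$ has a submatrix $M'$, with at most $k^{C_1}$ rows and columns, for which both $[M'\ I]$ and $[M\ I]$ contain a good cube.*

A *minor* of $G$ is obtained by row operations, positive scaling of columns, deletion of columns, and *contraction* of columns. To contract a column is to pass to the quotient by its span, which drops the sign constraint on its variable. If $M'$ is a submatrix of $M$, then $M'$ and $[M'\ I]$ are minors of $[M\ I]$.

A cube in a minor gives a cube in $G$. Put the deleted columns in $Z$, and add to $b$ a large multiple of each contracted column. The $2^n$ points needed for the left inclusion in (4) then become nonnegative, and restoring sign constraints cannot destroy the right inclusion.

The proof of Theorem 3 separates a sparse case, which gives exact cubes, from a dense case, which gives approximate ones.

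### 4.2. Sparse Matrices

The first lemma produces a decomposition of the type studied in matrix rigidity (Valiant 1977).

**LEMMA 1.** *Let $a,Q\ge1$. Either $M$ has $a$ rows on which its columns contain $Q$ disjoint bases of $\mathbb R^a$, or $M=S+L$, where $\operatorname{rank}L<a$ and each row of $S$ has fewer than $Qa$ nonzeros.*

*Proof.* Call a set $X$ of rows *dense* if the columns restricted to $X$ contain $Q$ disjoint bases of $\mathbb R^X$. By the base packing theorem (Edmonds 1965), $X$ is dense if and only if, for each subspace $Y\subseteq\mathbb R^X$, at least $Q\dim Y$ columns are not orthogonal to $Y$.

Grow a dense set one row at a time, starting from the empty set. If it reaches size $a$, we are done. Otherwise we stop at $X$ with $|X|<a$. For each row $i\notin X$, some subspace $Y$ violates the criterion for $X\cup\{i\}$. As $X$ is dense, $Y$ contains a vector whose $i$th entry is $1$. Thus row $i$ differs from a combination of the rows in $X$ in fewer than $Qa$ places. $\square$

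A *block* is a row vector consisting of one positive entry or of two nonzero entries.

**LEMMA 2.** *Let $M=S+L$ with $\operatorname{rank}L\le\rho$. If $S$ has a block-diagonal submatrix with $k+2\rho$ blocks, then $[M\ I]$ contains a $(k,1)$-cube.*

*Proof.* Pass to this submatrix. Each row of $[S\ I]$ now has two nonzero entries of the same sign. Keep these two columns for every row and delete the others. After scaling, we have a minor $G=G_0+L'$, where $\operatorname{rank}L'\le\rho$ and $G_0(u,u')=u+u'$.

On $\ker G$ the map $G_0$ has rank at most $\rho$. So there are at most $\rho$ indices $i$ such that, on $\ker G$, the equations $u_i+u_i'=0$ for these indices imply $u+u'=0$. Delete both columns for each of these indices.

The remaining kernel is a subspace of $\{u'=-u\}$ of codimension at most $\rho$. It therefore projects onto the full space of some $k$ coordinates $u_i$. Contract all other pairs of columns. The resulting kernel is $\{u'=-u\}\subseteq\mathbb R^{2k}$, and a suitable right-hand side gives $\{u,u'\ge0:u+u'=e\}$. $\square$

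### 4.3. Balanced Matrices

In the dense case we need upper bounds on the coordinates. They come from the fact that dependencies among random vectors have nearly as many negative as positive coefficients, whatever the distribution. The *imbalance* of a vector $z$ is $|\sum_i\operatorname{sign}z_i|$.

We use a theorem of Wagner and Welzl (2001): the convex hull of $\rho+1$ independent points from an absolutely continuous distribution on $\mathbb R^\rho$ contains the origin with probability at most $2^{-\rho}$.

**LEMMA 3.** *Draw $\rho+k$ vectors independently from a distribution on finitely many nonzero vectors. For $\xi\ge0$, the probability that they have rank $\rho$ and a linear dependency of imbalance greater than $\xi+k$ is at most*

$$4(\rho+2)(\rho+k)^k\exp\big(-\xi^2/(2\rho+2)\big).$$

*Proof.* First take $\rho+1$ points from an absolutely continuous distribution on $\mathbb R^\rho$. Their dependency is unique up to scale. Let $p_j$ be the probability that one of its two signings has exactly $j$ negative entries.

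Negate each point independently with probability $\vartheta=j/(\rho+1)$. If exactly those $j$ points are negated, the origin lies in the convex hull. Hence $p_j\vartheta^j(1-\vartheta)^{\rho+1-j}\le2^{-\rho}$. By Pinsker's inequality,

$$p_j\le2\exp\big(-(\rho+1-2j)^2/(2\rho+2)\big). \tag{5}$$

Now consider the finite distribution. After a generic linear map, which preserves the dependencies of all sets of rank at most $\rho$, it lives in $\mathbb R^\rho$. Let $G$ be the matrix of sampled vectors, and let $\Gamma$ be an independent Gaussian matrix of the same size.

Suppose that $G$ has rank $\rho$ and that $z\in\ker G$ has imbalance greater than $\xi+k$. As $\epsilon\to0$, the matrices $G\pm\epsilon\Gamma$ have kernel vectors

$$z^\pm=z\mp\epsilon\,G^\top(GG^\top)^{-1}\Gamma z+o(\epsilon).$$

Almost surely, every coordinate of the first-order term is nonzero. So $z^+$ and $z^-$ have the signs of $z$ on its support, and opposite signs elsewhere. One of them has imbalance greater than $\xi+k$.

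The perturbed columns are in general position. By conformal decomposition into circuits, that vector agrees in sign with a dependency supported on $\rho+1$ columns. This dependency has imbalance greater than $\xi$. Apply (5), with a union bound over the two signs, the sets of $\rho+1$ columns and the values of $j$. Fatou's lemma gives the claim as $\epsilon\to0$. $\square$

The next lemma turns balance of signs into a metric statement. From here on we fix

$$\rho_0=k^{25},\qquad a=64k^3\rho_0^2,\qquad Q=32a^3.$$

**LEMMA 4.** *Let $\rho_0\le\rho\le a$, and let $T$ have $k$ columns and at most $\rho$ rows. Suppose that its rows contain $Q'=\lfloor\rho k^{-10}\rfloor$ disjoint bases of $\mathbb R^k$, and that every vector $T\theta$ has imbalance at most $\Delta=2\rho k^{-12}\ln k$. Then $[T\ I]$ contains a good cube.*

*Proof.* Discard zero rows, and call the $kQ'$ rows in the bases the *core*.

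We first apply the scaling of Barthe (1998) and Forster (2002). Consider

$$\ln\det\sum_{i\in\text{core}}\exp(t_i)\,T_i^\top T_i-\frac1{Q'}\sum_{i\in\text{core}}t_i .$$

This function of $t$ is bounded below by the Cauchy–Binet formula, because one of the $Q'$ bases has at least the average sum of the $t_i$. It therefore has points with arbitrarily small gradient. At such a point, after scaling rows and changing variables, the core rows satisfy $\sum T_i^\top T_i=I$ and $\|T_i\|^2\le2/Q'$. Let $n_i$ denote all the rows, normalized to unit length in these coordinates.

We claim that

$$\max_i\ n_i\theta>k^{-0.6}\quad\text{for every unit vector }\theta. \tag{6}$$

Put $\xi_i=\sqrt k\,n_i\theta$. For a standard Gaussian vector $g$ and $t\ge0$,

$$\operatorname{erf}(\sqrt t\,\xi_i)=\mathbb E\operatorname{sign}\big(n_i(\sqrt{2tk}\,\theta+g)\big).$$

Hence $|\sum_i\operatorname{erf}(\sqrt t\,\xi_i)|\le\Delta$ for all $t\ge0$. Define the odd function

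$$\psi(\xi)=\frac{(1-\exp(-\xi^2))^{60}}{\xi}=\int_0^{60}\chi(t)\sqrt{\pi t}\;\frac{\partial}{\partial t}\operatorname{erf}(\sqrt t\,\xi)\,dt,$$

where $\chi=(-1)^j\binom{59}{j}$ on $[j,j+1)$. Integration by parts gives $|\sum_i\psi(\xi_i)|=O(\Delta)$.

On the core, $\sum\xi_i^2\ge kQ'/2$. The terms with $|\xi_i|<1/2$ contribute at most $kQ'/4$, and each term is at most $k$. So at least $Q'/4$ rows have $|\xi_i|\ge1/2$.

Suppose (6) fails, so that all $\xi_i\le k^{-0.1}$. Then those $Q'/4$ values are negative, and each has $\psi(\xi_i)\le-\Omega(k^{-1/2})$. Each positive term is at most $\xi_i^{119}\le k^{-11.9}$. Thus

$$\sum_i\psi(\xi_i)\le\rho k^{-11.9}-\Omega(\rho k^{-10.5}),$$

which contradicts the bound $O(\Delta)$. This proves (6).

Next we use restricted invertibility (Spielman and Srivastava 2012). Among any $h$ vectors of $\mathbb R^k$ whose outer products sum to $I$, there are $\lfloor k/4\rfloor$ whose Gram matrix has smallest eigenvalue at least $k/(4h)$. This gives a set $X$ of $\lfloor k/4\rfloor$ core rows such that the Gram matrix of $(n_i)_{i\in X}$ has smallest eigenvalue at least $1/8$.

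For $\sigma\in\{\pm1\}^X$, let $\theta_\sigma$ be the shortest solution of $n_i\theta=\sigma_i$ for $i\in X$. For each row $j$, the number $n_j\theta_\sigma$ is a linear form in $\sigma$ of norm at most $\sqrt8$. By Hoeffding's inequality, at least half of all $\sigma$ satisfy $n_j\theta_\sigma\le\omega$ for every $j$, where $\omega=4\sqrt{\ln(2\rho)}$.

Contract the columns of $T$, so that $\theta$ is free, and choose the right-hand side that gives

$$\{\theta:\ n_i\theta\le1\ \ (i\in X),\quad n_j\theta\le\omega\ \ (j\notin X)\}.$$

By (6), this polyhedron lies in the ball of radius $\omega k^{0.6}$. The scaled slacks $u_i=(1-n_i\theta)/2$, $i\in X$, thus lie in $[0,\lfloor k^{0.7}\rfloor]$. They attain at least half of the points of $\{0,1\}^X$. By the Sauer–Shelah lemma (Sauer 1972), they attain all zero-one patterns on some $\lfloor|X|/2\rfloor\ge k/9$ coordinates. Convexity gives (4). $\square$

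### 4.4. Finding the Cube

*Proof of Theorem 3.* Choose $C_1$ so that $k^{C_1}\ge7Qa(k+2a)$.

*Step 1: a dense submatrix.* Apply Lemma 1, and suppose first that $M=S+L$. Take a maximal family of blocks of $S$ with distinct rows and disjoint columns, and let $h$ be its size. Outside their at most $2h$ columns, every other row of $S$ has at most one nonzero entry, and that entry is negative. Hence $\delta(M)\le a+3h$, so $h\ge2Qa(k+2a)$.

The row of any block has nonzeros in the columns of fewer than $Qa$ other blocks. By Turán's theorem, $k+2a$ of the blocks form a block-diagonal submatrix, and Lemma 2 applies.

We may therefore assume that $M$ has an $a\times Qa$ submatrix whose columns form $Q$ disjoint bases. This submatrix is $M'$, and we work only with its columns. A subspace of dimension $j$ contains at most $Qj$ of them.

*Step 2: a well-spread set of columns.* Call a set $P$ of columns of rank $\rho$ *spread* if $|P|\ge16\rho^4$ and every subspace of dimension $j$ contains at most $(j/\rho)^4|P|$ of its vectors. Any set of at least $Qa/2=16a^4$ columns contains a spread subset, namely a nonempty subset that maximizes size divided by the fourth power of rank. So we can partition at least half of the columns into spread *pieces*.

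Suppose that all pieces have rank less than $\rho_0$. Draw pieces $P_1,P_2,\dots$ independently, with probability proportional to size. Let $W_h$ be the span of the first $h$, and let $\beta_h=\mathbb E\dim(W_{h+1}/W_h)$. This sequence is nonincreasing and lies in $[0,\rho_0]$. Hence $\beta_h-\beta_{h+k}\le1/(4k)$ for some $h<4k^2\rho_0$.

For this $h$, the nonnegative integer

$$\sum_{i=1}^k\operatorname{rank}(P_{h+i}\bmod W_h)-\dim(W_{h+k}/W_h)$$

has expectation at most $1/4$. With probability at least $3/4$, the spans of these $k$ pieces are thus independent modulo $W_h$.

The expected fraction of $P_{h+i}$ that lies in $W_h$ is at most $8k^2\rho_0^2/a=1/(8k)$. So, with probability at least $3/4$, each of the $k$ pieces has at least half of its vectors outside $W_h$.

Fix an outcome with both properties and contract $P_1,\dots,P_h$. Each of the $k$ pieces now has more than twice as many nonzero vectors as its rank. Write each piece in a basis of its own vectors. Some coordinate is then nonzero for two nonbasic vectors. This gives $k$ diagonal blocks, and Lemma 2 applies with $L=0$.

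We may therefore assume that there is a spread set $P$ of rank $\rho$, with $\rho_0\le\rho\le a$.

*Step 3: a random basis.* Put $\varepsilon=k^{-24}$, so that $\varepsilon\rho\ge k$. Draw vectors independently and uniformly from $P$. Stop as soon as their span contains at least $\varepsilon|P|$ vectors of $P$.

Until then, each draw lies in the span of its predecessors with probability less than $\varepsilon$. Apply Markov's inequality to the first $2\rho$ draws. With probability at least $3/4$, the process stops within $2\rho$ draws, of which at most $8\varepsilon\rho$ are dependent. The other draws form a basis of the span. Their positions in the sequence can be chosen in at most $(2\rho+1)^{8\varepsilon\rho+1}$ ways.

For each such choice, append $k$ further random vectors and apply Lemma 3 with $\xi=\rho\sqrt\varepsilon\ln k$. Any specified $k$-tuple is appended with probability $|P|^{-k}$. Hence the probability that the basis and *some* $k$ vectors of $P$ in its span have a dependency of imbalance greater than $\xi+k$ is at most

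$$\exp\big(O(\varepsilon\rho\ln k)-\tfrac14\varepsilon\rho\ln^2k\big)<\tfrac14 .$$

Here we used $\rho,|P|\le k^{O(1)}$ and $k\le\varepsilon\rho$.

Fix a basis for which this does not happen. Let $J$ be the set of the other vectors of $P$ in its span, so that $|J|\ge\varepsilon|P|/2\ge4\rho$. Let $T$ be the matrix of their coordinates. Then $[T\ I]$ is a minor. Moreover, $T\theta$ has imbalance at most $\xi+2k\le\Delta$ whenever $\theta$ has at most $k$ nonzeros.

*Step 4: conclusion.* Apply Lemma 1 to $T^\top$ with parameters $k$ and $Q'=\lfloor\rho k^{-10}\rfloor$. In its first case, $k$ columns of $T$ satisfy the hypotheses of Lemma 4, and we are done.

Otherwise $T=S+L$, where $\operatorname{rank}L<k$ and each column of $S$ has fewer than $kQ'$ nonzeros. Call a row of $S$ *heavy* if it has at least $|J|/(144k^2)$ nonzeros, and *light* otherwise. There are at most $144k^3Q'$ heavy rows.

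The vectors whose column of $S$ is supported on heavy rows lie in a subspace of dimension at most $145k^3Q'$. Since $P$ is spread, there are at most $(145k^{-7})^4|P|\le|J|/2$ of them.

Assign to every other column a light row in its support, and pair up columns with the same assigned row. This gives at least $(|J|/2-\rho)/2\ge|J|/8$ blocks with disjoint columns. Draw $3k$ of them independently and uniformly. The row of one drawn block has a nonzero in the columns of another with probability at most $1/(18k^2)$. So with positive probability the drawn blocks form a block-diagonal submatrix, and Lemma 2 applies. $\square$

## 5. Hardness from a Primal and a Dual Cube

### 5.1. Symmetrizing an Approximate Cube

The set in (4) may be far from a true cube, and we know nothing else about its shape. Random sums of its coordinates nevertheless behave symmetrically. The use of concentration to create symmetry goes back to work such as Amir and Milman (1985).

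We use the following consequence of Boucheron et al. (2000). Let $Z$ be the supremum, over a class of $[0,\kappa]$-valued functions, of the sum of the function values at independent points. Then, for $0<\eta\le1$,

$$\Pr\big[|Z-\mathbb EZ|\ge\eta\,\mathbb EZ\big]\le2\exp\big(-\eta^2\,\mathbb EZ/(3\kappa)\big). \tag{7}$$

**LEMMA 5.** *Let $\nu$ be large, $t=\nu^2$ and $\varepsilon=t^{-3}$. Let $K$ be a polytope with $[0,1]^n\subseteq K\subseteq[0,\kappa]^n$, where $\kappa t^{13}\le n\le t^{45}$. There are a set $H\subseteq[n]$, linear forms $Y_1,\dots,Y_t$, each a sum of at most $n$ coordinates with repetitions allowed, and a nondecreasing function $\gamma:[t]\to\mathbb R$ with the following properties. If*

$$F(\sigma)=\max\Big\{\sum_jY_j(u):\ u\in K,\ u_H=0,\ Y_j(u)=0\text{ for }j\notin\sigma\Big\},$$

*then*

(a) *$|\ln F(\sigma)-\gamma(|\sigma|)|\le\varepsilon$ for every nonempty $\sigma\subseteq[t]$;*

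(b) *$\gamma(2\nu)\ge\gamma(\nu)+1/\log_2n$;*

(c) *$\gamma(j)\le\gamma(1)+\ln j$ for all $j$.*

*Proof.* For independent uniform $i_1,\dots,i_m\in[n]$, let

$$\varphi_H(m)=\mathbb E\max\{u_{i_1}+\dots+u_{i_m}:\ u\in K,\ u_H=0\}.$$

This function is nondecreasing and subadditive in $m$, and nonincreasing in $H$. If $|H|\le n/2$, then $m/2\le\varphi_H(m)\le\kappa m$.

Put $\Theta=200\kappa t/\varepsilon^2$, and let $\bar m$ be the power of two in $[8\Theta,16\Theta)$. Let $\mathcal M$ consist of the numbers $jm$, where $j\in[t]$ and $m\le\bar m$ is a power of two.

Start with $H=\emptyset$. As long as some set $X$ of at most $t\bar m$ coordinates and some $m\in\mathcal M$ satisfy

$$\varphi_{H\cup X}(m)<\exp(-\varepsilon/2)\,\varphi_H(m),$$

add $X$ to $H$. While $|H|\le n/2$, this can happen at most $2|\mathcal M|\ln(2\kappa)/\varepsilon$ times. These additions, together with one more, contain $O(\kappa t^{12}\log^2n)<n/2$ coordinates. So the process stops with $|H|\le n/2$.

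Let $m_0$ be the least power of two with $\varphi_H(m_0)\ge\Theta$. Then $m_0\le\bar m$, and $\varphi_H(m_0)\le2\Theta$ by subadditivity. Therefore

$$\varphi_H(\nu m_0)\le2\nu\Theta,\qquad\varphi_H(2\nu\bar m)\ge8\nu\Theta .$$

So some power of two $m\in[m_0,\bar m]$ satisfies $\ln\varphi_H(2\nu m)\ge\ln\varphi_H(\nu m)+1/\log_2n$. Define $\gamma(j)=\ln\varphi_H(jm)$. This gives (b) and (c).

Let each $Y_j$ be a sum of $m$ independent uniform coordinates. Fix $\sigma$ and condition on the forms outside $\sigma$. They force at most $t\bar m$ coordinates to vanish. By the stopping rule, the conditional mean of $F(\sigma)$ lies between $\exp(-\varepsilon/2)\varphi_H(|\sigma|m)$ and $\varphi_H(|\sigma|m)$. In particular it is at least $\Theta/2$.

By (7) with $\eta=\varepsilon/4$, property (a) fails for $\sigma$ with probability at most $2\exp(-2t)<2^{-t}$. A union bound completes the proof. $\square$

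### 5.2. The Reduction

*Proof of Theorem 2.* The proof has five steps.

*Step 1: an auxiliary problem.* A set of nodes of a digraph is *closed* if no arc leaves it. The clique problem reduces to deciding whether there is a closed set of a given size (compare Johnson and Niemi 1983).

Indeed, given a graph with $E$ edges, replace each vertex by a strongly connected set of $E+1$ nodes. Replace each edge by one node with arcs into the sets of its two endpoints. If $\binom j2\le E$, a closed set of size $j(E+1)+\binom j2$ exists exactly when there is a clique of size $j$.

We thus consider a digraph with $\nu'\le\nu=v^3$ nodes and a target size $h\le\nu'$.

*Step 2: two cubes with short descriptions.* Put $t=\nu^2$ and $k=t^{45}$. For $C=270C_1$, Theorem 3 gives good cubes in $[D\ I]$ and in $[B^\top\ I]$.

Their right-hand sides and scale factors can be chosen rational of polynomial length. To see this, fix $Z$ and the selected coordinates in (4), and write $u_i=s_i/l_i$. The left inclusion is a system of linear inequalities in $(b,l)$ with coefficients of polynomial length. By duality, each upper bound in (4) is certified by an inequality $y^\top b\le\kappa l_i$, for a dual feasible $y$ of polynomial length. Fix these vectors $y$ and add $l\ge e$, which scaling permits. The resulting system is feasible, so it has a solution of polynomial length.

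Use these right-hand sides as $d$ and $q$. Let $s$ and $s'$ be the points of $\mathcal U$ and $\mathcal V$, including slacks. Apply Lemma 5 to both cubes, and mark the objects on the dual side with primes.

*Step 3: choosing two sizes.* Put $\eta=1/\log_2n$ and $\mu=\eta/(32\nu t^2)$, so that $\mu\ge8\varepsilon$. Choose $\beta\in[\eta/(8\nu),\eta/(4\nu)]$ such that the numbers $\gamma(j)-\beta j$, $j\in[t]$, differ pairwise by at least $\mu$, and likewise for $\gamma'$. This is possible because the excluded values of $\beta$ have measure at most $2\mu t^2=\eta/(16\nu)$.

Let $j_*$ and $j'_*$ be the two maximizers. By (b) and monotonicity, $j=2\nu$ is better than every $j\le\nu$. By (c), $\beta(j_*-1)\le\ln t$, and the same holds for $j'_*$. Hence both lie between $\nu$ and $t-\nu$.

Write $\Gamma=\gamma(j_*)+\gamma'(j'_*)$. Then

$$\gamma(j)+\gamma'(j')\le\Gamma-\mu\quad\text{if }j+j'\le j_*+j'_*\text{ and }(j,j')\ne(j_*,j'_*). \tag{8}$$

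Choose a short rational $\tau$ with $|\ln\tau-\Gamma+\mu/2|<\mu/8$. Nothing chosen so far depends on the digraph. The cubes, the sets $H,H'$, the forms, the two sizes and $\tau$ make up the advice.

*Step 4: encoding the digraph.* On each side, identify $\nu'$ of the forms with the nodes. Declare $j_*-h$ further primal forms and $j'_*-(\nu'-h)$ further dual forms to be *free*. The remaining forms are *unused*. The primal form of node $i$ *conflicts* with the dual form of node $j$ if $i=j$ or $(i,j)$ is an arc.

Let $\sigma,\sigma'$ be sets of used forms with no conflict between them. Their node sets are disjoint, so $|\sigma|+|\sigma'|\le j_*+j'_*$. The sizes $(j_*,j'_*)$ can be attained exactly when the nodes split into sets of sizes $h$ and $\nu'-h$ with no arc from the first to the second. That is, they can be attained exactly when there is a closed set of size $h$.

Let $z(s)$ be the sum of the coordinates in $Z$, the coordinates in $H$, and the unused forms. Define $z'(s')$ in the same way, and put

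$$\pi(s,s')=\sum_{(i,j)\text{ in conflict}}Y_iY'_j+z(s)(1+e^\top s')+z'(s')(1+e^\top s),$$

$$\Phi(s,s')=\Big(\sum_iY_i\Big)\Big(\sum_jY'_j\Big)-\tau-\Lambda\,\pi(s,s'),$$

where $\Lambda>0$ is chosen below. The function $\Phi$ is affine in each of $\zeta$ and $w$. So the question whether $\sup\Phi>0$ is an instance of $\mathrm{COST}(D,B)$.

*Step 5: correctness.* Suppose that a closed set of size $h$ exists. Take the corresponding $\sigma,\sigma'$ and points attaining $F(\sigma)$ and $F'(\sigma')$. Then $\pi=0$, and the product of the two sums is at least $\exp(\Gamma-2\varepsilon)>\tau$.

Suppose that no such set exists. If $\pi(s,s')=0$, then the forms that are positive at $s$ and $s'$ are used and have no conflict. By (a) and (8), the product is at most $\exp(\Gamma-\mu+2\varepsilon)<\tau$.

To handle $\pi>0$, homogenize each polyhedron to the cone $\{(s,s_0)\ge0:Gs=s_0b\}$. Then $\Phi$ and $\pi$ become bilinear, and it suffices to prove $\Phi\le0$ on pairs of extreme rays. Normalize these by $s_0+e^\top s=1$. They have polynomial encoding length. So on each pair either $\pi=0$ or $\pi\ge2^{-\mathrm{poly}}$, while the other terms of $\Phi$ are at most $2^{\mathrm{poly}}$. A number $\Lambda$ of polynomial length thus makes $\Phi\le0$ whenever $\pi>0$.

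Pairs with $\pi=0$ and $s_0,s'_0>0$ were treated above. If $\pi=0$ and $s_0=0$, then $s$ is a recession direction of the face in (4). All $Y_i$ vanish on it, so $\Phi=0$. The case $s_0'=0$ is symmetric. Hence $\sup\Phi\le0$. $\square$

### 5.3. The Two Dichotomies

*Proof of Corollary 1.* By Theorem 1, statement 2 implies statements 1 and 3. By Theorem 2, circuits for $\mathrm{COST}(D,B)$ give circuits for the clique problem on $\lfloor(\delta^*)^{1/C}\rfloor$ vertices, with polynomial overhead. Under the assumption, statement 1 therefore implies statement 2.

For the last implication, let $K$ be the middle set in (4). For each $X\subseteq[n]$, the face of $K$ supported on $X$ contains the indicator vector of $X$. It therefore has a vertex with at least $|X|/\kappa$ nonzeros.

A uniformly random $X$ has $|X|\ge n/2$ with probability at least $1/2$. It contains a given support of size at least $n/(2\kappa)$ with probability at most $2^{-n/(2\kappa)}$. So $K$ has at least $2^{n/(2\kappa)-1}$ vertices, each the image of a vertex of the polyhedron.

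Theorem 3 now gives $\log N(M)\ge\delta(M)^{\Omega(1)}$ when $\delta(M)$ is large. Thus statement 3 implies statement 2. $\square$

*Proof of Corollary 2.* The first part follows from Theorem 1. Otherwise, for every large $k$, Theorem 3 provides members of both classes that have size polynomial in $k$ and yield good cubes. The proof of Theorem 2 uses only these cubes. Taking the two matrices as additional advice, we get a polynomial reduction from the clique problem. $\square$

## 6. Examples: Lot-sizing and Facility Location

We evaluate the reduced rank for the two examples of Bertsimas and de Ruiter (2016). Reduced rank does not increase on passing to a submatrix. Also, the identity matrix of order $h$ has reduced rank at least $h/2$. Indeed, a kernel vector of $I-E$ is determined by one value on each cycle of the digraph of $E$, and it vanishes on cycles of length one.

Both examples use a budget uncertainty set. Its matrix $D$ contains an identity matrix, so $\delta(D)$ is at least half the number of uncertain parameters. The dual side therefore decides tractability.

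In lot-sizing on a network with $h$ stores, the rows of $B^\top$ are the differences $e_j-e_i$ of unit vectors. They contain an identity submatrix of order $h-1$. Both reduced ranks grow linearly, so Theorem 2 applies. Under the assumption of Corollary 1, an efficient exact method for this model would have to use more than its two matrices.

In facility location, the row of $B^\top$ for site $i$ and customer $j$ is $-e_i-e_j$. Taking $-e_j$ as the corresponding row of $E$ shows that $\delta(B^\top)$ is at most the number of sites. For a fixed number of sites, the dual enumeration is therefore polynomial in the number of customers, although the primal one can be exponential.

## 7. Concluding Remarks

For every pair of matrices, the smaller of the primal and dual reduced ranks bounds the difficulty of a two-stage model from above and from below. Under the stated complexity assumptions, enumeration in one of the two formulations accounts for every family that is tractable for all data at the quasi-polynomial scale.

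Several questions remain. Our exponents are large, and the reduction uses advice. For families that are not closed under submatrices, we do not locate the boundary between polynomial and quasi-polynomial time. Finally, the proof chooses $d$, $q$ and $R$, so a classification with some of these held fixed would need further ideas.

## References

Amir, D., V. D. Milman. 1985. A quantitative finite-dimensional Krivine theorem. *Israel Journal of Mathematics* **50** 1–12.

arXiv:2612.13389. 2026. When is affine recourse universally exact in two-stage robust linear programs? Preprint.

Atamtürk, A., M. Zhang. 2007. Two-stage robust network flow and design under demand uncertainty. *Operations Research* **55** 662–673.

Aubrun, G., L. Lami, C. Palazuelos, M. Plávala. 2021. Entangleability of cones. *Geometric and Functional Analysis* **31** 181–205.

Barthe, F. 1998. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae* **134** 335–361.

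Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming* **99** 351–376.

Bertsimas, D., F. J. C. T. de Ruiter. 2016. Duality in two-stage adaptive linear optimization: Faster computation and stronger bounds. *INFORMS Journal on Computing* **28** 500–511.

Boucheron, S., G. Lugosi, P. Massart. 2000. A sharp concentration inequality with applications. *Random Structures & Algorithms* **16** 277–292.

Edmonds, J. 1965. Lehman's switching game and a theorem of Tutte and Nash-Williams. *Journal of Research of the National Bureau of Standards* **69B** 73–77.

Feige, U., K. Jain, M. Mahdian, V. Mirrokni. 2007. Robust combinatorial optimization with exponential scenarios. *Integer Programming and Combinatorial Optimization*. Springer, 439–453.

Forster, J. 2002. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* **65** 612–625.

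Grohe, M. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM* **54**(1), Article 1.

Johnson, D. S., K. A. Niemi. 1983. On knapsacks, partitions, and a new dynamic programming technique for trees. *Mathematics of Operations Research* **8** 1–14.

Marx, D. 2010. Can you beat treewidth? *Theory of Computing* **6** 85–112.

Minoux, M. 2011. On 2-stage robust LP with RHS uncertainty: Complexity results and applications. *Journal of Global Optimization* **49** 521–537.

Poss, M., J. Kurtz, M. Goerigk, D. Henke. 2026. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574.

Sauer, N. 1972. On the density of families of sets. *Journal of Combinatorial Theory, Series A* **13** 145–147.

Schrijver, A. 1986. *Theory of Linear and Integer Programming*. Wiley.

Spielman, D. A., N. Srivastava. 2012. An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics* **190** 83–91.

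Valiant, L. G. 1977. Graph-theoretic arguments in low-level complexity. *Mathematical Foundations of Computer Science*. Springer, 162–176.

Wagner, U., E. Welzl. 2001. A continuous analogue of the upper bound theorem. *Discrete & Computational Geometry* **26** 205–219.

Zhen, J., D. den Hertog, M. Sim. 2018. Adjustable robust optimization via Fourier–Motzkin elimination. *Operations Research* **66** 1086–1100.
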